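# Jackknife IV with heteroskedasticity and many endogenous regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate bias of an IV estimator $(X'C'X)^{-1}X'C'y$ is proportional to $\mathrm{tr}(C)-L-1$, where $L$ counts the regressors. Jackknifing removes the trace. Existing heteroskedasticity-robust theory can neglect the rest because it fixes the number of endogenous regressors. This paper lets that number grow with the sample size $N$, without sparsity. In a simple heteroskedastic design, TSLS, LIML, the JIVEs, the UOJIVEs and HFUL all lose the $\sqrt N$ rate once $L\gg\sqrt N$, and all are inconsistent when $L$ is proportional to $N$. I propose an estimator, LMJIVE, that equates each diagonal entry of $C$ with the second-stage leverage of the same observation. With strong instruments and evenly spread second-stage leverage, three results hold. (i) LMJIVE is $\sqrt N$-consistent when the endogenous regressors are a small fixed fraction of $N$, the instruments and controls are also proportional to $N$, and every observation has its own unknown error covariance matrix. (ii) If $L=o(N)$, it is asymptotically normal with the jackknife variance known for fixed $L$. (iii) It remains asymptotically normal in the proportional case if endogeneity is confined to $o(N)$ unknown directions and no observation dominates. The underlying bounds hold in finite samples and cover many weak instruments.

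***Keywords:*** Approximate bias, jackknife IV estimator, many endogenous regressors, many instruments, many controls, heteroskedasticity, leverage

## 1 Introduction

A linear model can have many endogenous regressors. Examples are demand equations with many prices, regressions with many mismeasured covariates, and Mendelian randomization with many exposures. Overfitting then occurs in both stages. The jackknife keeps observation $i$ out of its own first stage. But to estimate one coefficient we must also remove the other regressors, and that step brings observation $i$ back into its own instrument.

The approximate bias literature records both effects in one number, $\mathrm{tr}(C)-L-1$ (Nagar, 1959; Angrist et al., 1999). JIVE sets the trace to zero. Ackerberg and Devereux (2009) and Kolesár (2013) address the part of $L$ due to exogenous controls. Building on the former, Wang (2023) adds $(L+1)/N$ to the diagonal of $C$ and calls the resulting estimators UOJIVEs. That paper's asymptotic theory fixes $L$, so the correction vanishes in the limit. This leaves open whether the correction works when it matters, and what should replace it if it does not.

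This paper answers both questions. Under heteroskedasticity, a scalar correction fails even if it is chosen from the data (Theorem 3.1). The single trace condition has to be replaced by $N$ nonlinear equations, one for each observation. I show that a simple iteration solves them. I then show that the resulting estimator keeps the fixed-$L$ error bound provided that, in a balanced design,
$$\frac{\max(L,\log N)\,(\mu+K)}{\mu^2}$$
is below a small constant (Theorem 5.1). Here $K$ is the number of instruments and $\mu$ is the concentration parameter. With strong instruments, the admissible number of endogenous regressors rises from order $\sqrt N$ to order $N$. The main difficulty is that the $N$ corrections are themselves computed from the endogenous regressors, so they could create a new bias.

The heteroskedasticity-robust theory of many instruments is due to Chao et al. (2012) and Hausman et al. (2012). Chao et al. (2023) and Mikusheva and Sun (2024) allow many controls, and Crudu et al. (2026) test general linear restrictions. All of these papers fix the number of endogenous regressors. Gold et al. (2020) and Belloni et al. (2022) allow many endogenous regressors but rely on sparsity.

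The closest idea comes from time series. Mikusheva and Sølvsten (2025) remove feedback bias from OLS with many regressors. They solve a nonlinear trace equation for an oblique residual projection by contraction, and they prove normality conditional on the exogenous part of the regressors. I borrow both ideas. Their errors are homoskedastic and their feedback has a fixed number of directions, so a fixed number of equations suffices. Here there are $N$ equations, and all $L$ directions may be endogenous. To my knowledge, no earlier result gives $\sqrt N$-consistency under heteroskedasticity with proportionally many endogenous regressors, instruments and controls.

Section 2 sets up the model. Section 3 shows why existing estimators fail. Section 4 defines LMJIVE and Section 5 gives its properties. Section 6 concludes. Proofs are in the appendices.

## 2 Model setup and existing estimators

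### 2.1 Overidentified linear model setup

The model is
$$y=X\beta+W\gamma+\epsilon,\qquad X=\Pi+\eta .$$
The $N\times L$ matrix $X$ holds the endogenous regressors and $\Pi=E[X]$. The controls $W$ and the $K$ excluded instruments $Z$ are nonrandom. The leading case has $\Pi$ linear in $(Z,W)$, but this is not required. The target is $a'\beta$ for a nonrandom $a\neq0$.

Let $M=I-P_W$ be the projection off the controls. Write $\tilde X=MX$ and $\tilde\Pi=M\Pi$, and let $P$ be the projection on the columns of $MZ$.

For a matrix $A$, $A_i$ is row $i$ written as a column, $\|A\|$ is the operator norm, $\|A\|_F$ is the Frobenius norm, and $\|A\|_{\rm row}=\max_i\|A_i\|$. The entrywise product is $\circ$ and the coordinate vectors are $e_i$. The operator $\mathrm{diag}$ turns a vector into a diagonal matrix, and a matrix into the vector of its diagonal entries.

### 2.2 Existing estimators

Table 1 lists estimators of the form $(X'C'X)^{-1}X'C'y$ when there are no controls.

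| Estimator | $C$ |
|---|---|
| TSLS | $P$ |
| k-class, LIML, Fuller | $(1-k)I+kP$ |
| JIVE2 | $P-D$ |
| HLIM, HFUL | $P-D-\hat\alpha I$ |
| TSJI2 | $P-\frac{K-L-1}{K}D$ |
| UOJIVE2 | $P-D+\frac{L+1}{N}I$ |

*Table 1. $D$ is the diagonal part of $P$, and $k$ and $\hat\alpha$ are scalars that may depend on the data. JIVE1, TSJI1 and UOJIVE1 rescale the rows of the corresponding matrices. The TSJIs and UOJIVEs are from Wang (2023).*

With controls, I start from a jackknife matrix of the type used by Chao et al. (2023) and Mikusheva and Sun (2024):
$$C_0=P-M\,\mathrm{diag}(\lambda^0)\,M,\qquad \lambda^0=(M\circ M)^{-1}\mathrm{diag}(P).$$
It is symmetric, has zero diagonal and satisfies $C_0W=0$. Without controls it equals $P-D$.

## 3 Approximate bias

### 3.1 Approximate bias under heteroskedasticity

This subsection is motivation only. For a symmetric $C$ with $CW=0$, define
$$G=(X'CX)^{-1},\qquad B=CXG,\qquad H=C-CXGX'C,\qquad w=Ba. \tag{1}$$
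Then $a'(\hat\beta-\beta)=\sum_iw_i\epsilon_i$. Bias arises because $w_i$ depends on $X_i$. For fixed $C$,
$$\partial w_i/\partial X_i=H_{ii}\,Ga-w_iB_i .$$
With normal errors and $\sigma_{\eta\epsilon,i}=\mathrm{Cov}(\eta_i,\epsilon_i)$, a formal use of Stein's identity gives the bias
$$E\Big[\sum_iH_{ii}\,a'G\sigma_{\eta\epsilon,i}-\sum_iw_iB_i'\sigma_{\eta\epsilon,i}\Big]. \tag{2}$$

Here $H_{ii}=C_{ii}-\ell_i$, where $\ell_i=(CX)_i'G(CX)_i$ is the *second-stage leverage* of observation $i$. If $CX\approx X$, these leverages sum to about $L$. If the covariances are also equal, the first sum in (2) produces $\mathrm{tr}(C)-L$ and the second produces $-1$. This is the usual rule. If the covariances vary freely, the first sum vanishes for all of them only when $C_{ii}=\ell_i$ for every $i$.

### 3.2 Bias of existing estimators

The following design shows that the problem is real. Let $N$ be a multiple of 4. There are no controls, and $Z$ consists of dummies for $N/2$ consecutive pairs, so $P_{ii}=1/2$. The $\epsilon_i$ are independent $N(0,1)$. Write $X=[x,X_2]$.

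- The first regressor is $x_i=1+\kappa_i\epsilon_i$, with $\kappa_i=1$ on the first half of the sample and $\kappa_i=-1$ on the second.
- The other $L-1$ regressors are zero on the second half. On the first half, $X_2=\Pi_2+\nu$, where $\nu$ has independent $N(0,1)$ entries independent of $\epsilon$. Column $l$ of $\Pi_2$ equals $2\cos(4\pi l(j-\frac12)/N)$ on pair $j$.

For $L\le N/4$ we have $P\Pi=\Pi$ and $\Pi'\Pi=NI$, so the instruments are strong. Let $\hat\beta(d)$ be the estimator with $C=P-dI$.

**Theorem 3.1.** *There are constants $c_1,c_2>0$ with the following property. If $L/\sqrt N\to\infty$ and $L\le c_1N$, then with probability tending to one,*
$$|\hat\beta_1(d)-\beta_1|\ge c_2L/N$$
*simultaneously for all $d\in[-1/8,5/8]$ at which $\hat\beta(d)$ is defined.*

In this design TSLS, Nagar's estimator, the JIVEs, the TSJIs and the UOJIVEs all equal $\hat\beta(d)$ for some $d\in[0,1/2]$. For LIML and HLIM, $d$ is a minimized variance ratio, so $0\le d\le\epsilon'P\epsilon/\epsilon'\epsilon\overset p\to1/2$. Fuller's estimator and HFUL change this $d$ by $O(1/N)$. The theorem therefore covers all of these estimators.

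## 4 From UOJIVE2 to LMJIVE

UOJIVE2 gives every observation the diagonal entry $(L+1)/N$, which is roughly the average second-stage leverage. Section 3 suggests giving each observation its own leverage. The leverages depend on $C$, so this is a fixed point problem.

For $\lambda\in\mathbb R^N$, let
$$C(\lambda)=C_0+M\,\mathrm{diag}(\lambda)\,M,$$
whose diagonal is $(M\circ M)\lambda$. Let $\ell(\lambda)$ be the vector of second-stage leverages computed from $C(\lambda)$.

**Definition 1.** Starting from $\lambda=0$, iterate
$$\lambda\ \mapsto\ \Phi(\lambda)=(M\circ M)^{-1}\ell(\lambda). \tag{3}$$
With $\hat\lambda$ the limit and $C=C(\hat\lambda)$, the *leverage-matching JIVE* (LMJIVE) is
$$\hat\beta=(X'CX)^{-1}X'Cy.$$
If the limit or a required inverse does not exist, set $\hat\beta=0$.

At the limit, $\mathrm{diag}(H)=0$. Without controls, the estimator keeps the off-diagonal entries of $P$ and solves
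$$C_{ii}=(CX)_i'(X'CX)^{-1}(CX)_i,\qquad i=1,\dots,N.$$
There is no tuning parameter, $C$ does not depend on $y$, and no error covariance is estimated. When $K=L$, the matrix $C=P$ solves the equations and gives the ordinary IV estimator.

Split-sample IV (Angrist and Krueger, 1995) also avoids the first sum in (2), because it is just identified given the first half of the sample. It does so by discarding all products within each half. LMJIVE keeps every product used by the full-sample jackknife.

## 5 Asymptotic properties of LMJIVE

### 5.1 Consistency with many endogenous regressors

Fix $m\in(0,1/2]$. The symbol $\lesssim$ hides constants that depend only on $m$.

**Assumption 1.** $M_{ii}\ge1/2+m$ for all $i$.

**Assumption 2.** $\Gamma=\Pi'C_0\Pi$ is positive definite and $\Gamma\succeq m\,\Pi'M\Pi$.

Assumption 1 is the condition on controls in Cattaneo et al. (2018). It allows their number to be proportional to $N$. Without controls and with a linear first stage, $\Gamma=\sum_i(1-P_{ii})\Pi_i\Pi_i'$. Assumption 2 then follows from the usual bound $P_{ii}\le1-m$, but it also permits observations with $P_{ii}=1$.

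**Assumption 3.** The triples $(\xi_i,\nu_i,\epsilon_i^0)$ are independent over $i$, and
$$\eta_i=\zeta_i+\nu_i,\qquad \zeta_i=\phi_i(\xi_i),\qquad \epsilon_i=\psi_i(\xi_i)+\epsilon_i^0 .$$
Here $\xi_i$ is a standard normal vector of any finite dimension, independent of $\nu_i$. There are $\sigma>0$ and matrices $0\preceq\Sigma_\zeta\preceq\Sigma$ such that:

1. $\phi_i$ and $\psi_i$ are continuously differentiable with mean zero, $\nabla\phi_i\nabla\phi_i'\preceq\Sigma_\zeta$ and $\|\nabla\psi_i\|\le\sigma$;
2. $E\exp(v'\nu_i)\le\exp(v'\Sigma v/2)$ for all $v$;
3. $E[\epsilon_i^0\mid\xi_i,\nu_i]=0$ and $E[(\epsilon_i^0)^2\mid\xi_i,\nu_i]\le\sigma^2$.

None of these objects is known to the researcher. The assumption covers normal errors with an arbitrary covariance matrix for each observation, subject only to $\mathrm{Var}(\epsilon_i)\le\sigma^2$ and $\mathrm{Var}(\eta_i)\preceq\Sigma$. It also allows nonlinear endogeneity, a discrete component $\nu_i$ and a heavy-tailed component $\epsilon_i^0$.

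Let $\mu\in(0,N]$ satisfy $\Gamma\succeq\mu\Sigma$. It is a lower bound on the concentration parameter in the weakest direction. The effective numbers of instruments, regressors and endogenous directions are
$$\bar K=N\max_iP_{ii},\qquad r=\max\{1,\ \mu\,\mathrm{tr}(\Gamma^{-1}\Sigma_\zeta)\},$$
$$\bar L=\max\big\{L,\ \log N,\ N\|\tilde\Pi\Gamma^{-1/2}\|_{\rm row}^2,\ N\|C_0\Pi\Gamma^{-1/2}\|_{\rm row}^2\big\}.$$
If each maximum over $i$ is within a constant factor of the corresponding average, then $\bar K$ has order $K$ and $\bar L$ has order $\max(L,\log N)$.

We always have $r\le L$. For normal errors, $r$ can be taken no larger than the dimension of the span of the vectors $\sigma_{\eta\epsilon,i}$, or 1 if they all vanish. Finally, put
$$b=1+\frac{\bar K}{\mu},\qquad \rho=\frac{\bar Lb}{\mu},\qquad \delta=\frac{rb}{\mu}\le\rho,\qquad s^2=\sigma^2b\,a'\Gamma^{-1}a .$$
The number $s$ is the usual order of the jackknife standard error for fixed $L$.

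**Lemma 5.1.** *There is $c_0=c_0(m)>0$ such that the following holds under Assumptions 1–3 and $\rho\le c_0$. On an event $\mathcal E$ determined by $X$, with $\Pr(\mathcal E)\ge1-N^{-2}$, the iteration (3) converges geometrically with ratio at most $1/2$, and $X'C(\hat\lambda)X$ is positive definite.*

**Theorem 5.1.** *Under Assumptions 1–3 and $\rho\le c_0$, the following hold for every $a$.*

*(i)* $E\big[1_{\mathcal E}\,(a'(\hat\beta-\beta))^2\big]\lesssim s^2$.

*(ii) With $U_0=a'\Gamma^{-1}X'C_0\epsilon$,*
$$E\big[1_{\mathcal E}\,(a'(\hat\beta-\beta)-U_0)^2\big]\lesssim\rho s^2 .$$

*(iii) There are vectors $\bar w,\bar g$ and a symmetric matrix $\bar H$ with zero diagonal, all random only through $\nu$, such that $U=(\bar w+\bar H\zeta\bar g)'\epsilon$ satisfies*
$$E\big[1_{\mathcal E}\,(a'(\hat\beta-\beta)-U)^2\big]\lesssim\delta s^2 .$$

Suppose the eigenvalues of $\Gamma/N$ are bounded below, and $\Sigma$ and $\sigma$ are bounded. Then $\mu$ can be taken of order $N$, and $b$ is bounded whatever the number of instruments. Part (i) gives $\sqrt N$-consistency for every unit vector $a$ as soon as $\bar L/N$ is below a constant. The design of Section 3.2 is an example, with $m=1/2$, $\mu=N/2$, $b=2$, $r=1$ and $\bar L\lesssim L$.

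With weak instruments, $\mu\le\bar K$, the requirement is that $\mu$ exceed a constant multiple of $(\bar K\bar L)^{1/2}$. For fixed $L$ and a balanced design, this is the $\sqrt K$ scale of Chao et al. (2012), up to a logarithm.

### 5.2 Asymptotic normality

All quantities except $m$ may now vary with $N$. From here on, $G$ and $w$ are given by (1) with $C=C(\hat\lambda)$.

**Assumption 4.** $E[(\epsilon_i^0)^4\mid\xi_i,\nu_i]\le\sigma^4/m$ and $\mathrm{Var}(\epsilon_i\mid\nu_i)\ge m\sigma^2$.

**Theorem 5.2.** *Let Assumptions 1–4 hold.*

*(i) Let $V_0=\mathrm{Var}(U_0)$. If $\rho\to0$ and $\liminf V_0/s^2>0$, then $a'(\hat\beta-\beta)/\sqrt{V_0}\overset d\to N(0,1)$. The condition on $V_0$ is automatic if $\bar K=O(\mu)$.*

*(ii) Let $V=\mathrm{Var}(U\mid\nu)$. Suppose that*
$$\rho\le c_0,\qquad \liminf\mu/N>0,\qquad r/N\to0,\qquad \max_iw_i^2/\|w\|^2\overset p\to0.$$
*Then $V/s^2$ and $s^2/V$ are $O_P(1)$, and $a'(\hat\beta-\beta)/\sqrt V\overset d\to N(0,1)$. The convergence also holds conditionally on $\nu$, in probability.*

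Part (i) places no restriction on $r$. The variable $U_0$ is the leading term of the jackknife estimator for fixed $L$, so the many endogenous regressors have no further first-order effect.

Part (ii) allows $L$ proportional to $N$. Its last condition concerns observed weights. When $L/\log N\to\infty$, it holds for all but a vanishing fraction of directions $\Gamma^{-1/2}a$; see Appendix D.1.

### 5.3 Standard errors

Let $\hat\epsilon=M(y-X\hat\beta)$ and $u=\tilde XGa$. Following the form used by Chao et al. (2012), define
$$\hat V=\sum_iw_i^2\hat\epsilon_i^2+\sum_{i,j}C_{0,ij}^2\,u_i\hat\epsilon_i\,u_j\hat\epsilon_j .$$

**Theorem 5.3.** *Assume the conditions of Theorem 5.2(i) and $\{\rho+\max_i(1-M_{ii})\}\log N\to0$. Then $\hat V/V_0\overset p\to1$, and so $a'(\hat\beta-\beta)/\sqrt{\hat V}\overset d\to N(0,1)$.*

With strong instruments and a balanced design, the $t$-test is thus valid with $o(N/\log N)$ regressors and controls. In the proportional case, the method of Ibragimov and Müller (2010) avoids variance estimation.

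**Corollary 1.** *Split the sample into a fixed number $n\ge2$ of nonrandom groups, each satisfying the conditions of Theorem 5.2(ii). Compute LMJIVE in each group. The 95% Student interval based on the $n$ estimates of $a'\beta$ has asymptotic coverage at least 95%.*

## 6 Conclusion

The term $L$ in $\mathrm{tr}(C)-L-1$ becomes a first-order bias when there are many endogenous regressors. Under heteroskedasticity it must be removed one observation at a time. LMJIVE does this by matching the diagonal of $C$ to the second-stage leverages. It remains $\sqrt N$-consistent in a proportional regime where the existing jackknife and LIML-type estimators are inconsistent.

The results have three limits. The constant $c_0$ from the proof is small and has not been optimized. The endogenous component of the regressors must be smooth, which excludes binary treatments. When $r$ is also proportional to $N$, I prove the $\sqrt N$ rate but not a centered normal limit, because the bound on the second sum in (2) then has the order of the standard error.

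## Appendix A. Proof for Theorem 3.1

The net argument in Lemma B.1 below, with $t$ a multiple of $L$, shows that with probability tending to one
$$\|\Pi_2'\nu\|+\|\nu'(P-\tfrac12I)\nu\|+\|\nu'\nu-\tfrac N2I\|\lesssim\sqrt{NL}.$$
Write $C_d=P-dI$. In operator norm, uniformly over $d\in[-1/8,5/8]$,
$$X_2'C_dX_2/N=(\tfrac54-\tfrac32d)I+O(\sqrt{L/N}),\qquad X_2'X_2/N=\tfrac32I+O(\sqrt{L/N}).$$
For small $c_1$ this gives $X_2'C_dX_2\succeq NI/4$ and $X_2'X_2\preceq2NI$. Condition on such an $X_2$.

Let $\Lambda_d=C_dX_2(X_2'C_dX_2)^{-1}X_2'C_d$ and $H_d=C_d-\Lambda_d$. Partitioned inversion gives
$$\hat\beta_1(d)-\beta_1=x'H_d\epsilon\,/\,x'H_dx .$$
Both $H_d$ and its derivative in $d$ have bounded operator norm. Since $C_d^2\succeq C_dP_{X_2}C_d$,
$$\mathrm{tr}\,\Lambda_d\ge\mathrm{tr}\big[(X_2'X_2)^{-1}X_2'C_dX_2\big]\ge(L-1)/8 .$$
The diagonal of $C_d$ is constant, $\sum_i\kappa_i=0$, and $\Lambda_d$ is supported on the first half of the sample. Hence
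$$E[x'H_d\epsilon\mid X_2]=\sum_i\kappa_iH_{d,ii}=-\mathrm{tr}\,\Lambda_d .$$
The function $F(d)=x'H_d\epsilon+\mathrm{tr}\,\Lambda_d$ and its derivative $\dot F(d)$ have conditional mean zero and variance $O(N)$. Therefore $\sup_d|F(d)|\le|F(0)|+\int|\dot F|=O_P(\sqrt N)$. Also $\sup_d|x'H_dx|\lesssim\|x\|^2\le3N$ with probability tending to one. The claim follows because $L/\sqrt N\to\infty$. ∎

## Appendix B. Proof for Lemma 5.1

Replacing $X$ by $X\Gamma^{-1/2}$ leaves every iterate of (3) unchanged. In all remaining proofs I therefore take $\Gamma=I$, $\sigma=1$ and $\|a\|=1$. Then $\Sigma\preceq I/\mu$ and $s^2=b$. Put
$$h=\bar Lb/N=\rho\mu/N .$$
When $\rho\le1$ we have $\bar L\le\mu\le N$, $b\le\mu$, $\bar K\le b\mu$, $1/N\le\delta\le\rho$ and $h\le\rho$. These facts are used without comment.

By Assumption 1, $M_{ii}^2-\sum_{j\ne i}M_{ij}^2=M_{ii}(2M_{ii}-1)\ge m$. So $M\circ M$ is diagonally dominant, and its inverse has norm at most $1/m$ on both $\ell^\infty$ and $\ell^2$. It follows that
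$$\|C_0\|\lesssim1,\qquad\|C_0\|_{\rm row}^2\lesssim\bar K/N,\qquad\|C_0\|_F^2\lesssim\bar K .$$
By Assumption 2, $\tilde\Pi$ and $C_0\Pi$ have operator norm $\lesssim1$. Their squared row norms are at most $\bar L/N$.

I use three standard inequalities (Boucheron et al., 2013).

- *Gaussian concentration.* A 1-Lipschitz function of a standard normal vector is sub-Gaussian about its mean with variance proxy 1.
- *Gaussian Poincaré.* For a Lipschitz function $F$ of such a vector, $\mathrm{Var}\,F\le E\|\nabla F\|^2$.
- *Efron–Stein.* For independent observations, $\mathrm{Var}\,F\le\sum_jE(F-F_{(j)})^2$ whenever $F_{(j)}$ does not depend on observation $j$.

### B.1 A regular event

Define
$$S(X)=\max\Big\{\sqrt{\tfrac\mu N}\|\tilde X\|,\ \sqrt{\tfrac\mu{\bar L}}\|\tilde X\|_{\rm row},\ \frac{\|C_0X\|}{\sqrt b},\ \frac{\|C_0X\|_{\rm row}}{\sqrt h},\ \frac{\|X'C_0X-I\|}{\sqrt\rho}\Big\}.$$

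**Lemma B.1.** *There is $A=A(m)\ge1$ such that $\Pr(S(X)>A)\le N^{-2}$ whenever $\rho\le1$.*

*Proof.* For a unit vector $v$, the entries of $\eta v$ are independent, centered and sub-Gaussian with variance proxy $2/\mu$. For nonrandom $z$ and $Q$, each of the bounds
$$|z'\eta v|\lesssim\|z\|\sqrt{t/\mu},\qquad|v'\eta'Q\eta v-Ev'\eta'Q\eta v|\lesssim(\|Q\|_F\sqrt t+\|Q\|t)/\mu$$
therefore fails with probability at most $2e^{-t}$. The second is the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

Take a $1/4$-net of the unit sphere of $\mathbb R^L$ with at most $9^L$ points, and let $t$ be a large multiple of $\bar L$. Use $Q=I,C_0^2,C_0$. Let $z$ range over the rows of $M$, the rows of $C_0$, and the images of net points under $C_0\Pi$. A union bound gives, with probability at least $1-N^{-2}$,
$$\|\eta\|^2\lesssim\frac N\mu,\qquad\|C_0\eta\|^2\lesssim\frac{\bar K+\bar L}\mu,\qquad\|\eta'C_0\eta\|\lesssim\frac{\sqrt{\bar K\bar L}+\bar L}\mu,$$
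$$\|M\eta\|_{\rm row}^2\lesssim\frac{\bar L}\mu,\qquad\|C_0\eta\|_{\rm row}^2\lesssim\frac{\bar K\bar L}{N\mu},\qquad\|\Pi'C_0\eta\|^2\lesssim\frac{\bar L}\mu .$$
The third bound uses $\mathrm{diag}(C_0)=0$. Combine these with the bounds on $\tilde\Pi$ and $C_0\Pi$, and note that $\rho=\bar L/\mu+\bar K\bar L/\mu^2$. ∎

Set $\mathcal E=\{S\le A\}$, and let $\mathcal U$ be the open set of matrices with $S(X)<3A$.

### B.2 The fixed point

Take $C=C(\lambda)$ in (1). Define
$$R=M-\tilde XB',\qquad J_{ik}=R_{ki}^2 .$$
The product rule gives
$$\begin{aligned}
dG&=-G\tilde X'\mathrm{diag}(d\lambda)\tilde XG-G\,dX'B-B'dX\,G,\\
dB&=R'\mathrm{diag}(d\lambda)\tilde XG+H\,dX\,G-B\,dX'B,\\
dH&=R'\mathrm{diag}(d\lambda)R-H\,dX\,B'-B\,dX'H .
\end{aligned}\tag{4}$$
For the last line, use $H=(I-XB')'C(I-XB')$ and $HX=0$. In particular, $J$ is the Jacobian of $\mathrm{diag}(H)$ in $\lambda$.

**Lemma B.2.** *Let $\rho\le c_0$ with $c_0$ small enough. For $X\in\mathcal U$, the iteration (3) converges with ratio at most $1/2$ to a limit $\hat\lambda$ that is smooth in $X$. At the limit, $\mathrm{diag}(H)=0$, $G$ is positive definite, and*
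$$\|G-I\|^2\lesssim\rho,\quad\|(C-C_0)X\|^2\lesssim\rho h,\quad\|B\|^2\lesssim b,\quad\|B\|_{\rm row}^2\lesssim h,\quad\|J^{-1}\|\lesssim1,$$
$$\|H\|\lesssim b,\quad\|H\|_{\rm row}^2\lesssim b\mu/N,\quad\|H-C_0\|_F^2\lesssim\rho b\mu,\quad\|R\|^2\lesssim bN/\mu .$$
*Every row and column of $R$ has norm $\lesssim1$.*

*Proof.* Put $A_1=3A$ and $A_2=9A_1^2/m$, and consider the box $\|\lambda\|_\infty\le A_2h$. On this box,
$$\|(C-C_0)X\|\le\|\lambda\|_\infty\|\tilde X\|\le A_1A_2\sqrt{\rho h},\qquad\|X'(C-C_0)X\|\le A_1^2A_2\rho .$$
For small $c_0$ it follows that $X'CX\succeq I/2$, $\|G-I\|\lesssim\sqrt\rho$, $\|CX\|\le2A_1\sqrt b$ and $\|CX\|_{\rm row}\le2A_1\sqrt h$. This proves the bounds on $B$. It also gives $\|\Phi(\lambda)\|_\infty\le8A_1^2h/m$, so $\Phi$ maps the box into its interior.

Each row of $R-M=-\tilde XB'$ has norm at most $\|\tilde X\|_{\rm row}\|B\|\lesssim\sqrt\rho$. Each column has norm at most $\|\tilde X\|\|B\|_{\rm row}\lesssim\sqrt\rho$. By Cauchy–Schwarz, all absolute row and column sums of $J-M\circ M$ are $\lesssim\sqrt\rho$.

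Since $\Phi(\lambda)=\lambda-(M\circ M)^{-1}\mathrm{diag}(H)$, its Jacobian is
$$\nabla\Phi=(M\circ M)^{-1}(M\circ M-J).$$
For small $c_0$ this has norm at most $1/2$ on both $\ell^\infty$ and $\ell^2$. Thus $\Phi$ is a contraction, and $J=(M\circ M)(I-\nabla\Phi)$ satisfies $\|J^{-1}\|\le2/m$. The fixed point is unique in the box and lies in its interior. The implicit function theorem shows that it is smooth in $X$.

Finally, $H-C_0=M\,\mathrm{diag}(\lambda)M-B(CX)'$ has operator norm $\lesssim b$ and squared row norms $\lesssim hb=\rho b\mu/N$. This gives the bounds on $H$. The bound on $R$ follows from $\|R\|\le1+\|\tilde X\|\|B\|$. ∎

Lemmas B.1 and B.2 prove Lemma 5.1.

## Appendix C. Proof for Theorem 5.1

All matrices are now evaluated at $\hat\lambda(X)$, and derivatives in $X$ include the change in $\hat\lambda$. Differentiating $\mathrm{diag}(H)=0$ gives
$$d\hat\lambda=2J^{-1}\mathrm{diag}(H\,dX\,B'). \tag{5}$$
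Write $g=Ga$, so that $u=\tilde Xg$. On $\mathcal U$,
$$\|g\|\lesssim1,\qquad\|w\|^2\lesssim b,\qquad\|u\|^2\lesssim N/\mu,\qquad\|u\|_\infty^2\lesssim\bar L/\mu,\qquad\|H\|_F^2\lesssim b\mu .$$
By (4),
$$dw=R'(u\circ d\hat\lambda)+H\,dX\,g-B\,dX'w,\qquad dg=-G\tilde X'(u\circ d\hat\lambda)-G\,dX'w-B'dX\,g. \tag{6}$$

### C.1 Derivative bounds

Let $T=\Sigma_\zeta^{1/2}$, with columns $t_l$. Then $\|T\|^2\le1/\mu$, $\|T\|_F^2\le r/\mu$ and $\|BT\|_F^2\lesssim\delta$. Let $\partial_{jl}$ be the derivative in the direction $dX=e_jt_l'$.

Let $\nabla_j$ be the gradient in $\xi_j$. For an array $F$, let $\|\nabla F\|^2$ be the sum of squares of all its first derivatives in $\xi$. If $F$ is a smooth function of $X$, Assumption 3 gives
$$\|\nabla_jF\|^2\le\sum_l\|\partial_{jl}F\|_F^2 .$$

**Lemma C.1.** *On $\mathcal U$, for every unit vector $a$:*

*(a)* $\sum_{j,l}\|\partial_{jl}\hat\lambda\|^2\lesssim\delta b\mu/N$;

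*(b)* $\sum_{j,l}\|\partial_{jl}w-He_j\,t_l'g\|^2\lesssim\delta b$;

*(c)* $\sum_i\big(\sum_l(\partial_{il}w_i)^2\big)^{1/2}\lesssim\sqrt{\delta b}$;

*(d)* $\sum_{j,l}\|\partial_{jl}H\|_F^2\lesssim\delta b\mu$ *and* $\sum_{j,l}\|T\partial_{jl}g\|^2\lesssim\delta/\mu$.

Part (c) is the key step. It bounds the total dependence of the weights on their own observations, including the dependence through $\hat\lambda$.

*Proof.* (a) By (5), $\partial_{jl}\hat\lambda=2J^{-1}(He_j\circ Bt_l)$. The sum of squares is
$$\lesssim\sum_k\|H_k\|^2\|(BT)_k\|^2\le\|H\|_{\rm row}^2\|BT\|_F^2\lesssim\delta b\mu/N .$$

(b) By (6), $\partial_{jl}w-He_jt_l'g=R'(u\circ\partial_{jl}\hat\lambda)-Bt_lw_j$. The sum of squares is
$$\lesssim\frac{bN}\mu\cdot\frac{\bar L}\mu\cdot\frac{\delta b\mu}N+\|BT\|_F^2\|w\|^2\lesssim(\rho+1)\delta b .$$

(c) Because $H_{ii}=0$,
$$\partial_{il}w_i=\sum_kR_{ki}u_k\,\partial_{il}\hat\lambda_k-(Bt_l)_iw_i .$$
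Put $\alpha_i^2=\sum_kR_{ki}^2u_k^2$. Then $\sum_i\alpha_i^2\le\|R\|_{\rm row}^2\|u\|^2\lesssim N/\mu$. Apply Cauchy–Schwarz first in $k$ and then in $i$. The sum in (c) is at most
$$\sum_i\alpha_i\Big(\sum_l\|\partial_{il}\hat\lambda\|^2\Big)^{1/2}+\sum_i\|(BT)_i\|\,|w_i|\lesssim\Big(\frac N\mu\cdot\frac{\delta b\mu}N\Big)^{1/2}+\sqrt{\delta b}.$$

(d) For any $z$, $\|R'\mathrm{diag}(z)R\|_F\le\|R\|\|R\|_{\rm row}\|z\|$. By (4) and (a), the first sum is $\lesssim\delta b^2+\|H\|_F^2\|BT\|_F^2\lesssim\delta b\mu$. For the second sum,
$$\partial_{jl}g=-G\tilde X'(u\circ\partial_{jl}\hat\lambda)-Gt_lw_j-B_j\,t_l'g .$$
After multiplication by $T$, the three terms contribute at most constant multiples of
$$\frac1\mu\cdot\frac N\mu\cdot\frac{\bar L}\mu\cdot\frac{\delta b\mu}N=\frac{\rho\delta}\mu,\qquad\frac1\mu\cdot\frac r\mu\cdot b=\frac\delta\mu,\qquad\|BT\|_F^2\|Tg\|^2\lesssim\frac\delta\mu .\qquad∎$$

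### C.2 Integration by parts

Write $E_\nu=E[\,\cdot\mid\nu]$. The next lemma is a version of the second-moment formula for Gaussian divergences (Nualart, 2006, Section 1.3).

**Lemma C.2.** *Let $f=f(\xi,\nu)\in\mathbb R^N$ be Lipschitz in $\xi$. Then*
$$E_\nu(f'\epsilon)^2\lesssim E_\nu\Big[\|f\|^2+\|\nabla f\|^2+\Big(\sum_i\|\nabla_if_i\|\Big)^2\Big], \tag{7}$$
$$E_\nu\|f\circ\epsilon\|^2\lesssim E_\nu\Big[\|f\|^2+\sum_i\|\nabla_if_i\|^2\Big]. \tag{8}$$

*Proof.* Conditioning on $(\xi,\nu)$ gives $E_\nu(f'\epsilon^0)^2=E_\nu\|f\circ\epsilon^0\|^2\le E_\nu\|f\|^2$. It remains to treat $\psi_i=\psi_i(\xi_i)$. By mollification and dominated convergence, we may assume that $f$ has bounded first and second derivatives.

With $\xi_i^*$ standard normal, let
$$\tau_i(x)=\int_0^1E\,\nabla\psi_i\big(tx+\sqrt{1-t^2}\,\xi_i^*\big)\,dt,\qquad\mathcal D_i=\tau_i(\xi_i)'\nabla_i .$$
Then $\|\tau_i\|\le1$. The Gaussian covariance identity (Chatterjee, 2009, Lemma 5.3) states that $E_\nu[\psi_iF]=E_\nu[\mathcal D_iF]$ when $F$ and its gradient have polynomial growth. Taking $F=\psi_if_i^2$ gives
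$$E_\nu\psi_i^2f_i^2\le E_\nu f_i^2+2E_\nu|\psi_if_i|\,\|\nabla_if_i\|.$$
Hence $E_\nu\psi_i^2f_i^2\le2E_\nu f_i^2+4E_\nu\|\nabla_if_i\|^2$, which proves (8).

Put $Y_i=\psi_if_i-\mathcal D_if_i$. The identity and the product rule give $E_\nu[Y_iF]=E_\nu[f_i\mathcal D_iF]$. For $i\ne j$, the operator $\mathcal D_i$ commutes with $\mathcal D_j$ and with multiplication by $\psi_j$. Integrating by parts twice,
$$E_\nu[Y_iY_j]=E_\nu\big[f_i(\psi_j\mathcal D_if_j-\mathcal D_j\mathcal D_if_j)\big]=E_\nu\big[(\mathcal D_jf_i)(\mathcal D_if_j)\big].$$
These terms sum to at most $E_\nu\|\nabla f\|^2$. Also $E_\nu Y_i^2\lesssim E_\nu[f_i^2+\|\nabla_if_i\|^2]$ by the previous paragraph. Since $\sum_i\psi_if_i=\sum_iY_i+\sum_i\mathcal D_if_i$, (7) follows. ∎

### C.3 Completing the proof

Define the cutoff $\chi=\min\{1,(2-S/A)_+\}$. It equals one exactly on $\mathcal E$, and its support lies inside $\mathcal U$.

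On $\mathcal U$, the five terms of $S$ have local Lipschitz constants in the Frobenius norm of order
$$\sqrt{\mu/N},\qquad\sqrt{\mu/\bar L},\qquad b^{-1/2},\qquad\sqrt{\bar K/(Nh)},\qquad\sqrt{b/\rho}.$$
Each is at most $\sqrt{\mu/\bar L}$. The map $\xi\mapsto X$ is $\mu^{-1/2}$-Lipschitz. Hence, almost everywhere,
$$\|\nabla\chi\|\lesssim\bar L^{-1/2}1_{\mathcal E^c}. \tag{9}$$
Extend products such as $\chi w$ by zero outside $\mathcal U$. They are bounded and Lipschitz in $\xi$. Lemma C.1(b) and (c), together with $\|H\|_F^2\|Tg\|^2\lesssim b$, give
$$\|\chi w\|^2+\|\nabla(\chi w)\|^2\lesssim b,\qquad\sum_i\|\nabla_i(\chi w_i)\|\lesssim\sqrt{\delta b}+\sqrt b\,1_{\mathcal E^c}. \tag{10}$$
Recall that $\Pr(\mathcal E^c)\le N^{-2}\le\delta^2$, and that $a'(\hat\beta-\beta)=\chi w'\epsilon$ on $\mathcal E$.

*Part (i).* Apply (7) and (10) to $f=\chi w$.

For the other two parts, take $f=\chi w-\bar w-\bar H\zeta\bar g$. The coefficients will depend only on $\nu$ and satisfy $\mathrm{diag}(\bar H)=0$, $\|\bar H\|_F^2\lesssim b\mu$ and $\|\bar g\|\lesssim1$. Then $\nabla_if_i=\nabla_i(\chi w_i)$, so the last term in (7) has expectation $\lesssim\delta b$. Also $\|\nabla f\|^2\lesssim b$ almost everywhere. On $\mathcal E$, Lemma C.1(b) gives the sharper bound
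$$\|\nabla f\|^2\lesssim\delta b+\|H-\bar H\|_F^2/\mu+b\mu\,\|T(g-\bar g)\|^2. \tag{11}$$

*Part (ii).* Choose $\bar w=C_0(\Pi+\nu)a$, $\bar H=C_0$ and $\bar g=a$, so that $f=\chi w-C_0Xa$. Lemma B.2 and (11) give $E\|\nabla f\|^2\lesssim\rho b$. On $\mathcal E$,
$$\|f\|\le\|(C-C_0)Xg\|+\|C_0X(g-a)\|\lesssim\sqrt{\rho b}.$$
Sub-Gaussianity gives $E\|f\|^4\lesssim b^2$. Hence $E[\|f\|^21_{\mathcal E^c}]\lesssim b/N\le\rho b$. Now apply (7).

*Part (iii).* Choose $\bar w=E_\nu[\chi w]$, $\bar H=E_\nu[\chi H]$ and $\bar g=E_\nu[\chi g]$. The Poincaré inequality, Lemma C.1(d) and (9) give
$$E\|\chi H-\bar H\|_F^2\lesssim\delta b\mu,\qquad E\|T(\chi g-\bar g)\|^2\lesssim\delta/\mu .$$
So (11) gives $E\|\nabla f\|^2\lesssim\delta b$. Since $E_\nu f=0$, the Poincaré inequality also gives $E\|f\|^2\lesssim\delta b$. Now apply (7). ∎

## Appendix D. Asymptotic proofs

### D.1 Proof for Theorem 5.2

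The following lemma is standard; the replacement argument goes back to Rotar' (1979).

**Lemma D.1.** *Let $(\epsilon_i,v_i)$ be independent centered pairs with bounded fourth moments. Let $Q$ be symmetric with zero diagonal, and put $Y=c'\epsilon+\epsilon'Qv$. Suppose $\|c\|+\|Q\|_F=O(1)$ and $\|c\|_\infty+\|Q\|\to0$. Then $Ee^{\mathrm itY}-e^{-t^2\mathrm{Var}(Y)/2}\to0$, uniformly for bounded $t$.*

*Proof.* Replace the pairs one at a time by normal pairs with the same covariance. This preserves $\mathrm{Var}(Y)$. The variable $Y$ is affine in pair $i$. Its coefficients are independent of that pair, and the two slopes have third absolute moments $O((c_i^2+\|Q_i\|^2)^{3/2})$. By Taylor's theorem, the characteristic function changes in total by $O(\max_i(c_i^2+\|Q_i\|^2)^{1/2})=o(1)$.

For normal pairs, a rotation gives $Y=\sum_k(\tilde c_kz_k+q_kz_k^2)$ with independent standard normal $z_k$. Here $\sum_kq_k=0$, $\max_k|q_k|\to0$, and $\mathrm{Var}(Y)=\sum_k(\tilde c_k^2+2q_k^2)=O(1)$. The log characteristic function is
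$$-\frac12\sum_k\Big\{\log(1-2\mathrm itq_k)+\frac{t^2\tilde c_k^2}{1-2\mathrm itq_k}\Big\}=-\frac{t^2}2\mathrm{Var}(Y)+o(1).\qquad∎$$

*Part (i).* Apply Lemma D.1 to $U_0/\sqrt b$ with
$$c=C_0\Pi a/\sqrt b,\qquad v=\sqrt\mu\,\eta a,\qquad Q=C_0/\sqrt{b\mu}.$$
Here $\|c\|+\|Q\|_F\lesssim1$ and $\|c\|_\infty^2+\|Q\|^2\lesssim\rho$. Theorem 5.1(ii) transfers the limit to $a'(\hat\beta-\beta)$.

The linear and quadratic parts of $U_0$ are uncorrelated, so $V_0\ge m\|C_0\Pi a\|^2$. Moreover $1=(\tilde\Pi a)'C_0\Pi a\le m^{-1/2}\|C_0\Pi a\|$. Hence $V_0\ge m^2$, which suffices when $b$ is bounded.

*Part (ii).* Now $b=O(1)$ and $\delta\to0$. Apply Lemma D.1 conditionally on $\nu$ with
$$c=\bar w/\sqrt b,\qquad v=\sqrt\mu\,\zeta\bar g,\qquad Q=\bar H/\sqrt{b\mu}.$$
We have $\|c\|+\|Q\|_F\lesssim1$, so $V\lesssim b$. Also $\|Q\|^2\lesssim b/\mu\to0$. The variable $\chi\|w\|_\infty$ is bounded and tends to zero in probability, so $\|\bar w\|_\infty\le E_\nu[\chi\|w\|_\infty]\overset p\to0$.

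It remains to bound $V\ge m\|\bar w\|^2$ from below. Put $z=(\tilde\Pi+\nu)a$. Since $X'w=a$ and $Mw=w$, we have $1=z'w+(\zeta a)'w$ on $\mathcal U$. Therefore
$$E_\nu\chi=z'\bar w+\sum_iE_\nu[a'\phi_i(\xi_i)\,\chi w_i].$$
The function $a'\phi_i$ is centered and $\mu^{-1/2}$-Lipschitz. By the covariance identity and (10), the last sum is $O(\sqrt{b/\mu})$. Thus $z'\bar w\overset p\to1$. As $E\|z\|^2\lesssim N/\mu=O(1)$, we get $1/V=O_P(1)$. Theorem 5.1(iii) completes the proof. ∎

For the remark after Theorem 5.2, note that on $\mathcal E$ we have $\|B\|_{\rm row}\lesssim1$ and $\|w\|^2\ge\|\tilde X\|^{-2}\gtrsim\mu/N$. If $a$ is uniform on the unit sphere and independent of $X$, a union bound gives $\max_i(B_i'a)^2=O_P(\log N/L)$. The remark follows by Fubini's theorem.

### D.2 Proof for Theorem 5.3

Put $\vartheta=\rho+\max_i(1-M_{ii})$ and $Q=C_0\circ C_0$. The row sums of $Q$ give $\|Q\|\lesssim\bar K/N\le b\mu/N$. Define
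$$w^\circ=C_0Xa,\qquad u^\circ=(\tilde\Pi+\eta)a,\qquad p=w^\circ\circ\epsilon,\qquad q=u^\circ\circ\epsilon,\qquad V^\circ=\|p\|^2+q'Qq .$$
Independence and $\mathrm{diag}(C_0)=0$ give $EV^\circ=V_0$. Also $E\|p\|^2\lesssim b$ and $E\|q\|^2\lesssim N/\mu$. It therefore suffices to prove
$$\|w\circ\hat\epsilon-p\|^2=o_P(b),\qquad\|u\circ\hat\epsilon-q\|^2=o_P(N/\mu),\qquad\mathrm{Var}(V^\circ)=o(b^2). \tag{12}$$

*Step 1: residuals.* On $\mathcal U$, $\hat\epsilon_i-\epsilon_i=-(P_W\epsilon)_i-(B\tilde X_i)'\epsilon$. The first term has conditional second moment $\lesssim1-M_{ii}$.

For the second term, apply (7) to $f=\chi B\tilde X_i$. The bounds (10) hold pointwise for every unit vector $a$. With $\tilde X_i$ held fixed, each term in (7) is therefore $\lesssim b\bar L/\mu=\rho$. Differentiating $\tilde X_i$ adds $\chi M_{ij}Bt_l$ in direction $(j,l)$. By Cauchy–Schwarz, this contributes $\lesssim\|BT\|_F^2\lesssim\delta$ to each derivative term. Hence
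$$E_\nu[\chi^2(\hat\epsilon_i-\epsilon_i)^2]\lesssim\vartheta\quad\text{for every }i. \tag{13}$$

*Step 2: replacing residuals by errors.* Let $\|dX\|_F^2\le1/\mu$. By (5), $\|d\hat\lambda\|^2\lesssim\|H\|_{\rm row}^2\|B\|^2/\mu\lesssim b^2/N$, so $\|u\circ d\hat\lambda\|^2\lesssim\rho b/N$. Then (6) gives
$$(dw_i)^2\lesssim b/N,\qquad\|dg\|^2\lesssim b/\mu,\qquad(\tilde X_i'dg)^2\lesssim\rho/\mu,\qquad(du_i)^2\lesssim1/\mu. \tag{14}$$
Let $z$ be either $\chi w/\sqrt b$ or $\chi u\sqrt{\mu/N}$. In both cases $\|z\|\lesssim1$. By (9), (14) and the bounds $w_i^2\lesssim h$ and $u_i^2\lesssim\bar L/\mu$, each $z_i$ is $O(N^{-1/2})$-Lipschitz in $\xi$.

Gaussian concentration gives $\max_i(z_i-E_\nu z_i)^2=O_P(\log N/N)$. Since $z_i^2\le2(E_\nu z_i)^2+2(z_i-E_\nu z_i)^2$, (13) implies
$$\chi^2\|z\circ(\hat\epsilon-\epsilon)\|^2=O_P(\vartheta\log N)=o_P(1).$$

*Step 3: replacing the weights.* By (8) and the proof of Theorem 5.1(ii), $E\|(\chi w-w^\circ)\circ\epsilon\|^2\lesssim\rho b$.

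Next let $f=\chi u-u^\circ$. On $\mathcal E$, $f=\tilde X(g-a)-P_W\eta a$. Treating $\mathcal E^c$ by fourth moments as before gives $E\|f\|^2\lesssim\vartheta N/\mu$. On $\mathcal E$, (14) gives
$$\|\nabla_if_i\|^2\lesssim(\|M_{ii}g-a\|^2+\rho)/\mu\lesssim\vartheta/\mu .$$
Off $\mathcal E$ the same quantity is $\lesssim1/\mu$. So (8) gives $E\|f\circ\epsilon\|^2\lesssim\vartheta N/\mu$. With Step 2, this proves the first two claims in (12).

*Step 4: the variance of $V^\circ$.* Put $v_j=\eta_j'a$ and
$$n_j=\sum_iC_{0,ij}^2\epsilon_i^2,\qquad k_j=\sum_iC_{0,ij}\epsilon_i^2(w_i^\circ-C_{0,ij}v_j).$$
Neither depends on observation $j$. Up to a term that does not depend on observation $j$, $V^\circ$ equals
$$p_j^2+2v_jk_j+v_j^2n_j+2q_j(Qq)_j .$$
We have $\sum_jEp_j^4\lesssim\sum_j(Ew_j^{\circ2})^2\lesssim hb$ and $\sum_jEn_j^2\lesssim\bar K$. Since $k=C_0(\epsilon\circ\epsilon\circ w^\circ)-v\circ n$, we have $E\|k\|^2\lesssim b$. Finally, $q_j$ is independent of $(Qq)_j$ and $Eq_j^2\lesssim\bar L/\mu$. The Efron–Stein inequality gives
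$$\mathrm{Var}(V^\circ)\lesssim hb+\frac b\mu+\frac{\bar K}{\mu^2}+\frac{\bar L}\mu\Big(\frac{b\mu}N\Big)^2\frac N\mu\lesssim\rho b^2 .\qquad∎$$

### D.3 Proof for Corollary 1

For independent normal variables with a common mean and arbitrary variances, not all zero, the 95% Student interval has coverage at least 95% (Bakirov and Székely, 2006; Ibragimov and Müller, 2010, Theorem 1).

Given $\nu$, the group estimates are independent. By Theorem 5.2(ii), they are asymptotically normal about $a'\beta$ with conditional variances $V_1,\dots,V_n$. The $t$-statistic is scale invariant, so divide all estimation errors by $\max_j\sqrt{V_j}$. Every subsequence has a further subsequence along which the ratios $V_j/\max_kV_k$ converge jointly in law. Along it, the rescaled errors converge to a vector that has independent centered normal entries given the limiting ratios. The limiting $t$-statistic has no atom at the critical values. Applying the stated inequality conditionally on the ratios proves the claim. ∎
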